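# Models with varying structure: a short proof of the exponential error bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

Brodsky and Darkhovsky (2017) proposed a test for random switchings in a dependent sample. Their main result is that its error probabilities decrease like $e^{-LN}$ under $\psi$-mixing and like $e^{-L\sqrt N}$ under $\psi$-weak dependence. We give a short, self-contained proof. The positive and negative parts of the test statistic are enclosed between finitely many averages of Lipschitz functions, and each average is controlled by Chernoff's bound. One estimate covers both types of error, every positive threshold and all window widths. The density need not be bounded.

## 1. Introduction

The test studied here splits a sample into the observations near the sample mean and the remaining ones, and then compares the two groups. It appears in Brodsky and Darkhovsky (2013), where exponential error bounds are stated for $\psi$-mixing data. Theorems 1 and 2 of Brodsky and Darkhovsky (2017), cited below as BD, also cover weak dependence in the sense of Doukhan and Louhichi (1999).

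We begin with the earlier approaches. The proof in BD decomposes the error event according to the random size of the first group. It estimates that size separately, using a bounded density and a lower bound on the window width. It then applies a deviation inequality to the selected observations, a delicate step because the selection depends on the whole sample. The deviation inequality is quoted from a monograph in the mixing case. In the weakly dependent case it comes from a Roussas–Ioannides inequality and an optimization over Hölder exponents. The type 2 error has a separate proof.

Bernstein inequalities under weak dependence were obtained through cumulants by Kallabis and Neumann (2006) and Doukhan and Neumann (2007). Uniform laws of large numbers for truncated sums of residuals, of which the present statistic is an example, were given by Berenguer-Rico, Johansen and Nielsen (2019).

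Our proof uses none of these results and never estimates the size of a group. A single finite family of tent functions handles the supremum over windows, the random centre and the discontinuous cut-off. The underlying devices are classical:

- Bracketing comes from the Glivenko–Cantelli theorem; see Blum (1955) and DeHardt (1971).
- Splitting a sum into arithmetic progressions occurs in Hoeffding (1963) and in BD. Our treatment of $\psi$-mixing sums is the standard one; cf. Brodsky and Darkhovsky (2000).
- Comparison with independent variables through characteristic functions follows Newman (1980); see Arab and Oliveira (2017) for a version under weak dependence.

Section 2 describes the test. Section 3 states the assumptions and theorems, and explains where the wording of BD has to be made precise or corrected. The Appendix contains the proofs.

## 2. Problem statement

The observations $x_1,x_2,\dots$ have a common density
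$$f=(1-\epsilon)f_0+\epsilon f_1,$$
where $f_0$ has mean $0$ and $f_1$ has mean $h\ne0$. Write $\mu=\mathbf Ex_1=\epsilon h$. Given $\mathbb B=[\kappa,B]\subset(0,\infty)$ and a threshold $C>0$, the hypothesis $\epsilon=0$ is tested in three steps.

1) Compute $\theta_N=N^{-1}\sum_{i\le N}x_i$.

2) For $b>0$, let $\tilde x_1,\dots,\tilde x_{N_1}$ be the observations with $|x_i-\theta_N|<b$, and let $\hat x_1,\dots,\hat x_{N_2}$ be the others. Put
$$\Psi_N(b)=\frac1{N^2}\Big(N_2\sum_{i=1}^{N_1}\tilde x_i-N_1\sum_{i=1}^{N_2}\hat x_i\Big).$$

3) Reject the hypothesis if $J=\max_{b\in\mathbb B}|\Psi_N(b)|$ exceeds $C$.

Substituting $N_2=N-N_1$ and $\sum\hat x_i=N\theta_N-\sum\tilde x_i$ gives
$$\Psi_N(b)=\frac1N\sum_{i=1}^N(x_i-\theta_N)\,\mathbb I\{|x_i-\theta_N|<b\}.\tag{1}$$
The population counterpart of (1), written $r(b)-\epsilon h\,d(b)$ in BD, is
$$\Psi(b)=\mathbf E\,(x_1-\mu)\,\mathbb I\{|x_1-\mu|<b\}.$$

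## 3. Main results

### 3.1. Assumptions

We assume one of the two forms of A1, together with A2. Stationarity is not required.

**A1(a). $\psi$-mixing.** There are numbers $\psi(m)\to0$ such that
$$|\mathbf P(A\cap A')-\mathbf P(A)\mathbf P(A')|\le\psi(m)\mathbf P(A)\mathbf P(A')$$
for all $n$, all $A\in\sigma(x_i:i\le n)$ and all $A'\in\sigma(x_i:i\ge n+m)$.

**A1(b). $\psi$-weak dependence.** For bounded Lipschitz functions $F,G$ and indices $i_1\le\dots\le i_p<i_p+r<j_1\le\dots\le j_q$,
$$|\operatorname{Cov}(F(x_{i_1},\dots,x_{i_p}),G(x_{j_1},\dots,x_{j_q}))|\le\psi(F,G,p,q)\,\vartheta_r .$$
Here, for some $\beta>0$ and $K\ge1$,
$$\vartheta_r\le e^{-\beta r},\qquad \psi(F,G,p,q)\le K^{p+q}\tag{2}$$
whenever $F,G$ are bounded by $1$ and are $1$-Lipschitz for the $\ell^1$ norm.

The first bound in (2) is the one used in the proof in BD. The function $\psi$ is left unspecified there. The second bound admits all the standard choices ($\theta$-, $\eta$-, $\kappa$-, $\kappa'$- and $\lambda$-dependence), which grow only polynomially in $p,q$; see Doukhan and Neumann (2008, Remark 2). Section 3.3 shows that neither bound can be omitted.

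**A2. Cramér condition.** $\mathbf Ee^{tx_1}<\infty$ for all $t$ in a neighbourhood of zero.

Put
$$v_N=N\ \text{ under A1(a)},\qquad v_N=\sqrt N\ \text{ under A1(b)}.$$
The letters $L_1,L_2$ denote positive constants independent of $N$, which may change from one formula to the next.

### 3.2. Error bounds for the method

**Theorem 1.** *For every $\delta>0$ there are $L_1,L_2$ such that, for all $N$,*
$$\mathbf P\Big\{\sup_{b>0}|\Psi_N(b)-\Psi(b)|>\delta\Big\}\le L_1e^{-L_2v_N}.\tag{3}$$
*In particular, if $\epsilon=0$ and $f_0$ is symmetric about zero, then $\Psi\equiv0$, and for every $C>0$ the type 1 error satisfies*
$$\mathbf P\{J>C\}\le L_1e^{-L_2v_N}.$$

Theorem 1 of BD asserts the last bound for *some* $C$. Read literally, this follows from (1) without any assumptions, since $J\le B$. The substantive statement is the one for every $C$.

The next theorem concerns the alternative. For the shift model $f_1=f_0(\cdot-h)$, define
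$$Q(e,t,b)=(1-e)\,[f_0(t+b)-f_0(t-b)]+e\,[f_0(t-t/e+b)-f_0(t-t/e-b)].$$

**Theorem 2.**

*1) If $0<C<\max_{\mathbb B}|\Psi|$, then the type 2 error satisfies*
$$\mathbf P\{J\le C\}\le L_1e^{-L_2v_N}.$$

*2) Let $f$ be continuous. Suppose that $f(\mu-b)=f(\mu+b)$ has exactly one positive root $b^*$, and that $b^*\in\mathbb B$. Then any maximizers $b_N^*$ of $|\Psi_N|$ on $\mathbb B$ converge to $b^*$ almost surely.*

*3) Suppose in addition that $f_1=f_0(\cdot-h)$ with $f_0$ continuous, and that $\epsilon$ is the only zero of $Q(\cdot,\mu,b^*)$ in a compact set $\mathcal E\subset(0,1/2)$. Let $\hat\epsilon_N$ minimize $|Q(\cdot,\theta_N,b_N^*)|$ on $\mathcal E$, and put $\hat h_N=\theta_N/\hat\epsilon_N$. Then $(\hat\epsilon_N,\hat h_N)\to(\epsilon,h)$ almost surely.*

Part 1 contains parts 1 and 2 of Theorem 2 in BD, without their smoothness assumptions. Its proof does not use the form of $f$, so it also covers mixtures with any number of components (Theorem 4 in BD).

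Parts 2 and 3 are a corrected form of the supplementary consistency statement in BD, which we do not claim as printed. The condition $b^*\in\mathbb B$ is clearly necessary. The estimating equations of BD, with denominators cleared, are $\hat\epsilon_N\hat h_N=\theta_N$ and $Q(\hat\epsilon_N,\theta_N,b_N^*)=0$. For symmetric $f_0$ they always have the inconsistent solution $(1/2,\,2\theta_N)$, so a root must be selected. The set $\mathcal E$ and the uniqueness hypothesis are our additions for this purpose. They play no part in the error bounds.

### 3.3. Example: the role of condition (2)

This example is not used in the proofs. It relies on the familiar construction of limited independence from random polynomials (cf. Joffe, 1974).

Take independent variables $\nu,a_0,a_1,\dots,u_1,u_2,\dots$, where $\mathbf P\{\nu=n\}=1/(n(n+1))$ for $n\ge1$ and the others are uniform on $[0,1]$. Put $d(n)=\lceil\ln n\rceil+2$ and
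$$x_i+\tfrac12=\begin{cases}\sum_{l=0}^{d(\nu)}a_l\,i^l \bmod 1,& i\le\nu,\\ u_i,& i>\nu.\end{cases}$$
Given $\nu=n$, any $d(n)+1$ of the $x_i$ are independent and uniform on $[-\frac12,\frac12]$, because Vandermonde matrices are nonsingular.

Write the covariance in A1(b) as $\mathbf E(F-\mathbf EF)(G-\bar G)$, where $\bar G$ is the mean of $G$ for an independent uniform sequence. The conditional expectation of this product given $\nu$ vanishes if $\nu\le r$ or $\nu\ge e^{p+q}$. Hence
$$|\operatorname{Cov}(F,G)|\le4\|F\|_\infty\|G\|_\infty\min\{1/r,\ \exp(e^{p+q})\,e^{-r}\}.$$
The sequence is therefore weakly dependent, and either bound in (2) can be met if the other is dropped.

Now let $3\mid N$, $d=d(N)$ and $\tau=N^{-d-1}$. Consider the event that $\nu=N$, that $a_0,a_2\in[\frac13,\frac13+\tau]$, and that the other $a_l$ with $l\le d$ lie in $[0,\tau]$. Its probability is $\exp(-O(\ln^3N))$. On this event one third of the sample equals $-\frac16+o(1)$ and the rest equals $\frac16+o(1)$. Thus $\theta_N=\frac1{18}+o(1)$ and $\Psi_N(\frac16)=\frac2{27}+o(1)$. If $\frac16\in\mathbb B$ and $C<\frac2{27}$, the type 1 error admits no bound $L_1e^{-L_2\sqrt N}$.

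## Conclusion

Both error bounds follow from the uniform estimate (3). Dependence enters its proof only through a bound for the average of one Lipschitz function, and the passage from that bound to (3) is deterministic. Symmetry serves only to identify the limit $\Psi\equiv0$ under the null hypothesis.

## Appendix. Proofs of theorems

### Theorem 1. Proof.

For a Lipschitz function $g:\mathbb R\to\mathbb R$, put $D_N(g)=N^{-1}\sum_{i\le N}g(x_i)-\mathbf Eg(x_1)$.

**Step 1. One function.** We show that for every such $g$ and every $\eta>0$,
$$\mathbf P\{|D_N(g)|>\eta\}\le L_1e^{-L_2v_N}.\tag{$*$}$$
We may assume that $g$ is $1$-Lipschitz and $\mathbf Eg(x_1)=0$. Since $L_1$ can be enlarged, we may also assume that $N$ is large.

By A2, the two functions $t\mapsto\mathbf Ee^{t(\pm g(x_1)-\eta/2)}$ are finite near $0$. At $0$ they have value $1$ and derivative $-\eta/2$. Fix $t>0$ and $\rho<1$ such that both are at most $\rho$ at $t$.

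Divide $\{1,\dots,N\}$ into residue classes modulo $m$, where $2\le m\le N$. For one class, let $\xi_1,\dots,\xi_k$ be the successive values $g(x_i)$ and let $Z$ be their average. Note that $|k-N/m|<1$. Since $D_N(g)$ is a convex combination of the $m$ class averages,
$$\mathbf P\{|D_N(g)|>\eta\}\le m\max_{\text{classes}}\mathbf P\{|Z|>\eta\}.\tag{4}$$
By Markov's inequality,
$$\mathbf P\{|Z|>\eta/2\}\le\sum_{\pm}\mathbf E\prod_{j=1}^ke^{t(\pm\xi_j-\eta/2)}.\tag{5}$$

*Case A1(a).* Let $U,V\ge0$ be functions of $(x_i)_{i\le n}$ and $(x_i)_{i\ge n+m}$ respectively. Integrating the mixing inequality for the events $\{U>u\}$, $\{V>v\}$ over $u,v>0$ gives $\mathbf EUV\le(1+\psi(m))\,\mathbf EU\,\mathbf EV$. So the right side of (5) is at most $2[(1+\psi(m))\rho]^k$. Fix $m$ with $(1+\psi(m))\rho<1$. Then (4) gives $(*)$.

*Case A1(b).* Let $Z^*$ be the average of $k$ independent copies of $g(x_1)$. Applied to these copies, (5) gives $\mathbf P\{|Z^*|>\eta/2\}\le2\rho^k$.

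To compare $Z$ with $Z^*$, put $\zeta_j=e^{\mathrm is\xi_j/k}$ for real $s$. As functions of the observations, the real and imaginary parts of $\zeta_1\cdots\zeta_{j-1}$ and of $\zeta_j$ are bounded by $1$ and are $|s|$-Lipschitz. After division by $1+|s|$ they fall under (2), with $r=m-1$. Splitting off one factor at a time, we obtain
$$\begin{aligned}|\mathbf Ee^{\mathrm isZ}-\mathbf Ee^{\mathrm isZ^*}|&\le\sum_{j=2}^k|\mathbf E(\zeta_1\cdots\zeta_j)-\mathbf E(\zeta_1\cdots\zeta_{j-1})\,\mathbf E\zeta_j|\\&\le4(1+|s|)^2\,kK^ke^{-\beta(m-1)}.\end{aligned}\tag{6}$$

Fix a $C^\infty$ function $w$ with $\mathbb I\{|z|\le\eta/2\}\le w(z)\le\mathbb I\{|z|\le\eta\}$. By Fourier inversion, $w(z)=\int e^{\mathrm isz}\hat w(s)\,ds$ with $\hat w$ rapidly decreasing. Integrating (6) against $|\hat w|$ gives
$$\begin{aligned}\mathbf P\{|Z|>\eta\}\le1-\mathbf Ew(Z)&\le1-\mathbf Ew(Z^*)+A\,kK^ke^{-\beta m}\\&\le2\rho^k+A\,kK^ke^{-\beta m},\end{aligned}$$
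where $A$ depends only on $w$ and $\beta$.

Take $m=\lceil\lambda\sqrt N\rceil$, with $\lambda>0$ fixed so that $\beta\lambda>(\ln K)/\lambda$. Then $k=\sqrt N/\lambda+O(1)$, and both $\rho^k$ and $K^ke^{-\beta m}$ decay exponentially in $\sqrt N$. The factors $k$ and $m$ are $O(\sqrt N)$, so (4) gives $(*)$.

**Step 2. All windows at once.** Translating the observations changes neither $\Psi_N$ nor $\Psi$, and preserves $(*)$. We may therefore take $\mu=0$, so that $\theta_N=D_N(\mathrm{id})$. For $0\le b\le\infty$ put
$$T_b(y)=y\,\mathbb I\{0<y<b\},\qquad M_N(b)=\frac1N\sum_{i=1}^NT_b(x_i-\theta_N),\qquad M(b)=\mathbf ET_b(x_1).$$
By (1), $\Psi_N-\Psi$ equals $M_N-M$ minus the same expression for the sequence $(-x_i)$, which also satisfies $(*)$. It thus suffices to bound the probability that $\sup_b|M_N(b)-M(b)|>4\eta$, where $\eta=\delta/8$.

Since $x_1$ is integrable and has a density, $M$ is finite, continuous and nondecreasing on $[0,\infty]$. Choose $0=b_0<b_1<\dots<b_R=\infty$ with $M(b_j)-M(b_{j-1})\le\eta$ for all $j$.

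For $1\le j<R$, let $g_j$ be the tent function with vertices $(0,0)$, $(b_{j-1},b_{j-1})$, $(b_j,0)$, vanishing outside $[0,b_j]$. Put $g_0=0$ and $g_R(y)=g_{R+1}(y)=\max(y,0)$. These finitely many functions have a common Lipschitz constant $\Lambda$, and
$$T_{b_{j-1}}\le g_j\le T_{b_j}\qquad(1\le j\le R).$$

If $b\in[b_{j-1},b_j]$, then $g_{j-1}\le T_b\le g_{j+1}$, and both $\mathbf Eg_{j\pm1}(x_1)$ lie within $2\eta$ of $M(b)$. Hence
$$M_N(b)\le\frac1N\sum_{i=1}^Ng_{j+1}(x_i)+\Lambda|\theta_N|\le M(b)+2\eta+D_N(g_{j+1})+\Lambda|\theta_N|.$$
Using $g_{j-1}$ gives the matching lower bound. So, for every sample,
$$\sup_b|M_N(b)-M(b)|\le2\eta+\max_j|D_N(g_j)|+\Lambda|D_N(\mathrm{id})|.$$

The right side exceeds $4\eta$ only if $|D_N(\mathrm{id})|>\eta/\Lambda$ or $|D_N(g_j)|>\eta$ for some $j$. Neither $\Lambda$ nor the finite family $(g_j)$ depends on $N$. Applying $(*)$ to each of these events proves (3). ∎

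### Theorem 2. Proof.

Write $\Delta_N=\sup_{b>0}|\Psi_N(b)-\Psi(b)|$.

1) Let $\delta=\max_{\mathbb B}|\Psi|-C>0$. If $J\le C$, then $\Delta_N\ge\delta$. Apply (3) with $\delta/2$.

2) We have $\Psi(0)=\Psi(\infty)=0$ and $\Psi'(b)=b\,[f(\mu+b)-f(\mu-b)]$. So $\Psi$ is strictly monotone on each side of $b^*$, and $b^*$ is the only maximizer of $|\Psi|$. By (3) and the Borel–Cantelli lemma, $\Delta_N\to0$ almost surely. Since $|\Psi(b_N^*)|\ge|\Psi(b^*)|-2\Delta_N$, every limit point of $(b_N^*)$ in the compact set $\mathbb B$ equals $b^*$.

3) By $(*)$ and the Borel–Cantelli lemma, $\theta_N\to\mu$ almost surely. By part 2 and the continuity of $Q$,
$$|Q(\hat\epsilon_N,\theta_N,b_N^*)|\le|Q(\epsilon,\theta_N,b_N^*)|\to|f(\mu+b^*)-f(\mu-b^*)|=0.$$
Every limit point of $(\hat\epsilon_N)$ is therefore a zero of $Q(\cdot,\mu,b^*)$ in $\mathcal E$, and so equals $\epsilon$. Consequently $\hat\epsilon_N\to\epsilon$ and $\hat h_N\to\mu/\epsilon=h$. ∎

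## References

- Arab, I., Oliveira, P. E. (2017). Asymptotic results for certain weak dependent random variables. arXiv:1702.01092.
- Berenguer-Rico, V., Johansen, S., Nielsen, B. (2019). Uniform consistency of marked and weighted empirical distributions of residuals. CREATES Research Paper 2019-12.
- Blum, J. R. (1955). On the convergence of empiric distribution functions. *Ann. Math. Statist.* 26.
- Brodsky, B. E., Darkhovsky, B. S. (2000). *Non-Parametric Statistical Diagnosis: Problems and Methods.* Kluwer.
- Brodsky, B. E., Darkhovsky, B. S. (2013). Asymptotically optimal detection of changes in stochastic models with switching regimes. arXiv:1301.5722.
- Brodsky, B. E., Darkhovsky, B. S. (2017). Models with varying structure. arXiv:1710.10885.
- DeHardt, J. (1971). Generalizations of the Glivenko–Cantelli theorem. *Ann. Math. Statist.* 42.
- Doukhan, P., Louhichi, S. (1999). A new weak dependence condition and applications to moment inequalities. *Stochastic Process. Appl.* 84.
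- Doukhan, P., Neumann, M. H. (2007). Probability and moment inequalities for sums of weakly dependent random variables, with applications. *Stochastic Process. Appl.* 117.
- Doukhan, P., Neumann, M. H. (2008). The notion of $\psi$-weak dependence and its applications to bootstrapping time series. *Probab. Surveys* 5.
- Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58.
- Joffe, A. (1974). On a set of almost deterministic $k$-independent random variables. *Ann. Probab.* 2.
- Kallabis, R. S., Neumann, M. H. (2006). An exponential inequality under weak dependence. *Bernoulli* 12.
- Newman, C. M. (1980). Normal fluctuations and the FKG inequalities. *Comm. Math. Phys.* 74.
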